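# Decoupled limbs yield trajectory outcomes whose worst-case sensitivity and simulation cost are Ackermannian

Claude

*Autonomous unpublished manuscript*

**Abstract.** For frictionless mechanical systems with analytic data, decoupled limbs, and constant restitution coefficients below one, outcomes of bounded trajectories have a primitive recursive modulus of continuity, with no restriction on grazing or Zeno behavior. No fixed level of the Ackermann hierarchy suffices for all such systems, even with plastic impacts and quadratic forces. For polynomial systems, approximating the outcome of a bounded trajectory is Ackermann-complete.

## 1 Introduction

Simulating or optimizing a behavior that makes and breaks contact requires knowing how its outcome responds to small errors. Pace and Burden [PB16] showed that the response is differentiable when limbs are decoupled through a body. Their theorem excludes *grazing* trajectories, which reach a constraint with zero velocity, and *Zeno* trajectories, which undergo infinitely many impacts in finite time. A simulator or learning algorithm cannot exclude these in advance. What does decoupling guarantee along *all* trajectories?

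We answer this for analytic systems with constant restitution coefficients below one, on bounded sets of times and states. Count the bits of the initial state needed to determine $k$ bits of the outcome. For a smooth differential equation the count is $k+O(1)$. With decoupled limbs it is always bounded by a primitive recursive function of $k$, and suitable systems exceed any given primitive recursive function. The same mechanism determines the cost of simulation: for polynomial systems, outcomes can be approximated in Ackermannian time, but not in primitive recursive time.

### 1.1 Organization

Sec. 2 specifies the dynamics and Sec. 3 the assumptions. Sec. 4 states the three theorems, and Sec. 5 discusses their consequences and limits. The proofs are in Secs. 6–8.

### 1.2 Relation to prior work

Ballard [Bal00] proved existence and uniqueness for analytic data, and continuous dependence for orthogonal constraints; see also [Pao05]. These results are qualitative. The differentiability results in [PB16, PB17] assume finitely many nongrazing events. The square-root singularity of a single graze is due to Nordmark [Nor91], and Zeno accumulation at one contact is analyzed in [NP09]. We know of no earlier modulus of continuity valid along all trajectories.

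Solving Lipschitz differential equations is PSPACE-complete [Kaw10], and specially built non-Lipschitz equations can be arbitrarily hard [Ko83]. In our hard instances the forces are quadratic polynomials, and contact is the only source of nonsmoothness.

We borrow three ideas.

- Chains of Lie derivatives bound oscillation [NY99]; compare the switching bounds in [Sus82].
- Zeno accumulations can be nested [AM98, Bou99]. Those works concern exact reachability for discontinuous vector fields, whereas ours concerns approximation of a continuous outcome.
- Rectified linear recurrences simulate counter machines [Hyö96].

## 2 Mechanical systems subject to unilateral constraints

Consider a configuration $q\in\mathbb R^d$ subject to constraints $a_j(q)\ge0$, $1\le j\le n$, with positive definite mass matrix $M$, effort map $f$, and Coriolis matrix $c$. We use the measure formulation of [Bal00], which remains meaningful past Zeno times.

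**Definition 1 (trajectory).** A *trajectory* is a Lipschitz curve $q:[0,T]\to\mathbb R^d$ with $a(q)\ge0$, whose velocity is right-continuous, has bounded variation, and satisfies

$$M(q)\,d\dot q=\big(f(q,\dot q)+c(q,\dot q)\dot q\big)\,dt+\sum_j Da_j(q)^\top\lambda_j,\tag{1}$$

$$Da_j(q)\dot q^+=-\gamma_j\,Da_j(q)\dot q^-\quad\text{whenever } t>0 \text{ and } a_j(q)=0.\tag{2}$$

Here $\lambda_j$ is a nonnegative measure carried by $\{t:a_j(q(t))=0\}$. The trajectory is *bounded by $R$* if $|(q,\dot q)|\le R$ on $[0,T]$.

Throughout, $|\cdot|$ is the maximum norm and $s_+=\max(s,0)$.

## 3 Assumptions

### 3.1 Analytic data and dissipative impacts

**Assumption 1 (analytic data, dissipative impacts).** The functions $M,f,a$ are real analytic, $Da_j\ne0$ wherever $a_j=0$, and each $\gamma_j$ is a constant in $[0,1)$.

**Remark 1.** With merely $C^\infty$ data, trajectories need not be unique [Bal00], so there is no modulus of continuity in general.

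### 3.2 Decoupled limbs

The structural assumption is that of [PB16].

**Assumption 2 (limbs decoupled through body).** The configuration splits into a body $q_0$ and limbs $q_1,\dots,q_n$ so that:

1. $M=\operatorname{diag}(M_j(q_j))_{j=0}^n$;
2. for $j\ge1$, the constraint $a_j$ depends only on $q_j$, and the effort $f_j$ only on the states of the body and limb $j$;
3. the body effort $f_0$ is a sum of terms, each depending only on the states of the body and one limb.

The *outcome* at time $t$ is $(q(t),\dot q_0(t))$, which does not jump at impacts.

**Definition 2 (polynomial system).** A system satisfying Assumptions 1–2 is *polynomial* if $M$ is the identity, each limb is a single coordinate with $a_j=q_j$, the effort is a polynomial with rational coefficients, and the $\gamma_j$ are rational. It is *plastic* if every $\gamma_j=0$, and *quadratic* if the effort has degree at most two.

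## 4 Sensitivity through contact

The Ackermann hierarchy is defined by

$$A_1(k)=2k,\qquad A_{\ell+1}(k)=A_\ell^{(k)}(1),$$

where the superscript denotes iteration. Thus $A_2(k)=2^k$, and $A_3(k)$ is a tower of $k$ twos. Each $A_\ell$ is primitive recursive, and every primitive recursive function is eventually dominated by some $A_\ell$. We write $\operatorname{Ack}(k)=A_k(k)$.

**Theorem 1 (primitive recursive modulus of continuity).** *Under Assumptions 1–2, for all $T,R>0$ there is an $\ell$ with the following property. If $k\ge4$, and two trajectories on $[0,T]$ are bounded by $R$ and start within $2^{-A_\ell(k)}$ of each other, then their outcomes differ by at most $2^{-k}$ throughout $[0,T]$.*

**Theorem 2 (no level suffices for all systems).** *Let $L\ge2$ and $\varepsilon_j=2^{-16(j+2L+10)^2}$. There is a plastic quadratic system with $24L+13$ limbs, and a family of its trajectories on $[0,1]$ bounded by $100$, with the following properties. The initial states differ only in one body velocity, $E(0)=s\in[0,\frac14]$. The map $O(s)=E(1)$ is continuous, nondecreasing, concave, and at most $\frac12$, and*

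$$O(0)=0,\qquad O\big(\varepsilon_{A_L(j)}\big)\ge\varepsilon_j\quad\text{for all } j\ge2.$$

*In particular, the conclusion of Theorem 1 fails for this system whenever $\ell<L$.*

The class ACK consists of the problems decidable in time $\operatorname{Ack}(p(\text{input size}))$ for some primitive recursive $p$. Completeness is with respect to primitive recursive reductions, and no ACK-hard problem is decidable in primitive recursive time [Sch16].

**Theorem 3 (simulation is Ackermann-complete).** *Take as input a polynomial system, a rational initial state, and rationals $T,R,\varepsilon>0$, with the promise that the trajectory exists on $[0,T]$ and is bounded by $R$.*

1. *The outcome at time $T$ can be computed to accuracy $\varepsilon$ in time $\operatorname{Ack}(p(\text{input size}))$, for a primitive recursive $p$.*
2. *Distinguishing whether a given outcome coordinate equals $0$ or is at least $\varepsilon$ is ACK-hard, even for plastic quadratic systems with $T=2$ and $R=100$.*

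**Remark 2 (proof sketch).** Errors obey a Hölder estimate on intervals where each limb only rises, falls, or rests. We show that every trajectory is assembled from such intervals by geometrically decaying accumulations, nested to a bounded depth. Each level of nesting iterates the estimate of the level below, which gives Theorem 1.

Conversely, plastic limbs with linear forces can act as a clock whose ticks accumulate to depth $L$. At each tick one further limb grazes the floor and takes a square root of the error, which gives Theorem 2. For Theorem 3, a counter machine runs on the ticks of one accumulation. If it halts it leaves a tiny signal, which the system of Theorem 2 amplifies.

## 5 Discussion

### 5.1 Implications for optimization and learning

First-order methods estimate the gradient of a smoothed objective by averaging derivatives of simulated outcomes. Discontinuities bias this estimate, and stiffness can make it misleading at finite sample sizes [SSZT22, SJSC26]. Decoupling removes the discontinuities. It gives no primitive recursive bound on the sample size that holds for all systems.

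**Corollary 1 (sampling exact derivatives).** *In Theorem 2, let $s$ be uniform on $[0,\frac14]$. Let $G=4(O(\frac14)-O(0))$, and let $\widehat G$ be the average of $N$ independent samples of $O'(s)$. Then $\mathbb E\widehat G=G$, but for every $j\ge 2$,*

$$\mathbb E|\widehat G-G|\ge2\varepsilon_j\quad\text{whenever}\quad N\le\frac{\varepsilon_j}{4\,\varepsilon_{A_L(j)}}.$$

*Proof.* A continuous concave function is absolutely continuous, so $\mathbb E\widehat G=G\le2$. Let $\delta=\varepsilon_{A_L(j)}$, and let $\Omega$ be the event that all samples exceed $\delta$. Then $\mathbb P(\Omega)\ge1-4N\delta$ and $\mathbb E[\widehat G\,1_\Omega]\le G-4O(\delta)$. Hence $\mathbb E[(G-\widehat G)1_\Omega]\ge4\varepsilon_j-8N\delta$. ∎

### 5.2 Decoupled limbs

The estimates behind Theorem 1 use only inertial decoupling, $Da_iM^{-1}Da_j^\top\equiv0$ for $i\ne j$. They allow arbitrary analytic coupling through forces. The lower bounds hold under all of Assumption 2.

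### 5.3 Scope of the results

The lower bounds are worst-case statements. Their systems are finely tuned and use active forces, and the number of limbs grows with $L$. We claim nothing about generic or passive systems, and we do not determine the least $\ell$ for a given system. Friction, elastic impacts, and state-dependent restitution are not covered.

## 6 Appendix: Proof of Thm. 1 (primitive recursive modulus of continuity)

The constants $C\ge1$ and $\rho\in(0,1)$ depend only on the system, $T$, and $R$, and may change from line to line.

### 6.1 Normal form

**1. Coordinates.** Put $\mathbf n_j=M^{-1}Da_j^\top/(Da_jM^{-1}Da_j^\top+a_j^2)$ and

$$x_j=a_j(q),\qquad v_j=Da_j(q)\dot q,\qquad y=\Big(q,\ \dot q-\sum_jv_j\mathbf n_j(q)\Big).$$

The state $(q,\dot q)$ is an analytic function of $z=(x,v,y)$, and the outcome is a subvector of $y$. By decoupling, $\lambda_j$ does not enter $dv_i$ for $i\ne j$. It cancels from $dy$ because it is carried by $\{a_j=0\}$. Thus (1)–(2) become

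$$\dot x=v,\qquad dv=\alpha(z)\,dt+\mu,\qquad \dot y=g(z),\tag{3}$$

with $\alpha,g$ analytic, $x\ge0$, each $\mu_j\ge0$ carried by $\{x_j=0\}$, and $v_j^+=-\gamma_jv_j^-$ on that set. A polynomial system already has this form, with $y=(q_0,\dot q_0)$.

**2. Approximate trajectories.** Fix a box $K$ centered at $0$ that contains $z$ whenever $|(q,\dot q)|\le R$. Redefine $\alpha,g$ outside $K$ by projecting onto $K$, so that they are bounded and Lipschitz.

For $\delta\le1$, a *$\delta$-trajectory* $\tilde z$ starts in $K$ and solves (3), with the same contact conditions, after $\alpha(\tilde z),g(\tilde z)$ are replaced by functions $\tilde\alpha,\tilde g$ within $\delta$ of them in $L^1[0,T]$. It is bounded by $C$. We compare a true trajectory $z$ in $K$ with an arbitrary $\delta$-trajectory.

**3. A distance that is continuous through impacts.** If $x_j(t)=0$ at an interior time where $v_j$ is continuous, then $v_j(t)=0$. So the nonatomic part of $\mu_j$ is carried by $\{v_j=0\}$. The nonatomic part of the derivative of a BV function vanishes on each level set [AFP00, Prop. 3.92]. Therefore

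$$dv_j=1_{\{v_j\ne0\}}\,\alpha_j\,dt+\text{jumps},$$

and each jump replaces a negative $v_j$ by $\gamma_j|v_j|$.

Put $m_j=\max(v_j,-\gamma_jv_j)$. By the BV chain rule [AFP00, Thm. 3.99], $m_j$ is absolutely continuous. Its derivative is $\alpha_j$, $-\gamma_j\alpha_j$, or $0$ according as $v_j$ is positive, negative, or zero. Also $d(x_jv_j)=(v_j^2+x_j\alpha_j)\,dt$. The same statements hold for $\tilde z$ with $\tilde\alpha$.

Let $\Psi(z)=(x,y,(x_jv_j)_j,(m_j)_j)$ and $D(t)=|\Psi(z(t))-\Psi(\tilde z(t))|$. Then

$$|D(t)-D(s)|\le C(|t-s|+\delta),\qquad D\le C|z-\tilde z|,\qquad \tilde x_j|v_j-\tilde v_j|\le CD.\tag{4}$$

### 6.2 Stability on simple intervals

Let $\gamma=\max_j\gamma_j$ and $\theta=(1+\gamma^2)/2$. A *load* is a bounded positive function $w$ with $w(t)\ge\theta w(s)$ whenever $s\le t$.

**Lemma 1 (loaded limb).** *Suppose $s'-s\le h\le1$ and $\tilde\alpha_j=-w+p$ on $(s,s')$, where $w$ is a load. Then, with $C$ independent of $h$,*

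$$\int_s^{s'}|\tilde v_j|\le C\Big(\tilde x_j(s)+h\,\tilde m_j(s)+h\int_s^{s'}|p|\Big).$$

*Proof.* Drop the tildes, and drop the index from $x,v,m$. Let $W(t)=\sup_{(s,t]}w$, so that $\theta W\le w\le W$. Define

$$H=\max_{0\le\tau\le s'-t}\big(\tau m-\tfrac12W\tau^2\big).$$

The maximizer is $\tau=\min(m/W,s'-t)$. As a function of $(t,m,W)$, $H$ is $C^1$, with $\partial_mH=\tau$, $\partial_WH\le0$, and $\partial_tH=-(m-W\tau)\le0$. Since $W$ is nondecreasing,

$$dH\le\big(\tau\dot m-(m-W\tau)\big)\,dt.$$

Where $v>0$, the bracket is at most $(1-\theta)W\tau-v+h|p|\le-\theta v+h|p|$. Where $v<0$, it is at most $\gamma_jW\tau+h|p|\le\gamma^2|v|+h|p|$. Where $v=0$, it vanishes.

Hence $\Lambda=H+\frac12(\theta+\gamma^2)x$ satisfies

$$d\Lambda\le\big(-\tfrac12(\theta-\gamma^2)|v|+h|p|\big)\,dt.$$

Integrate, using $0\le\Lambda\le x+hm$. ∎

**Definition 3 (simple interval).** On an open interval, limb $j$ of $z$ is

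- *resting* if $x_j=v_j=0$ and $-\alpha_j$ is a load;
- *falling* if $v_j\le0$ and $\mu_j=0$;
- *$\epsilon$-rising* if some absolutely continuous $\hat v\ge0$ satisfies $|v_j-\hat v|\le\epsilon$ and $\int|\hat v'-\alpha_j|\le\epsilon$.

An interval is *$\epsilon$-simple* if its length is at most $\epsilon$, or if every limb is of one of these kinds on its interior. A limb is *settled* if it is resting, falling, or $0$-rising.

On an interval of length at most one, a limb with $|v_j|,|\alpha_j|\le\epsilon$ is $\epsilon$-rising: take $\hat v=0$.

**Lemma 2 (Hölder estimate).** *There is an $h>0$ with the following property. If $[s,s']$ is $\epsilon$-simple, $s'-s\le h$, and $D(s)+\epsilon+\delta\le\beta$, then $D\le C\beta^{16^{-n-1}}$ on $[s,s']$.*

*Proof.* We may assume $0<\beta\le1$. If $s'-s\le\epsilon$, use (4). Otherwise assign a kind to each limb and put $b=\beta^{1/4}$. Let $\tau$ be the first time at which some falling limb has $\tilde x_j\le b^2$, or $\tau=s'$ if there is none.

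**1. The interval $[s,\tau]$.** Put

$$\Delta_j=\int_s^\tau|v_j-\tilde v_j|,\qquad\Delta=\sum_j\Delta_j,\qquad P=\int_s^\tau|\alpha(z)-\tilde\alpha|.$$

Gronwall's inequality gives $|x-\tilde x|+|y-\tilde y|\le C(\beta+\Delta)$ on $[s,\tau]$, so $P\le C(\beta+\Delta)$. We claim that

$$\Delta_j\le C(b+hP),$$

with $C$ independent of $h$. This is immediate if $\tau\le s+b$, so suppose otherwise.

*Resting limb.* Here $\tilde x_j(s),\tilde m_j(s)\le\beta$, and Lemma 1 applies with $w=-\alpha_j$.

*Falling limb.* Neither trajectory has a contact force on $(s,\tau)$, and (4) gives $|v_j-\tilde v_j|(s)\le C\beta/b^2$. Hence $|v_j-\tilde v_j|\le Cb+P$.

*Rising limb.* We first find $s_j\in[s,s+b]$ with $|\hat v-\tilde v_j|(s_j)\le Cb$. If $\tilde x_j(s)>b^2$, then $s_j=s$ works by (4). Otherwise, $\tilde x_j\ge0$ forces $\tilde v_j(s_j)\ge-b$ at some $s_j\in[s,s+b]$. At that time

$$|\tilde v_j-\tilde m_j|\le2b,\qquad|v_j-m_j|\le2\epsilon,\qquad|m_j-\tilde m_j|\le Cb,$$

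as required.

Contact cannot increase $|\hat v-\tilde v_j|$. Indeed, the nonatomic part of $\tilde\mu_j$ acts where $\tilde v_j=0\le\hat v$, and at an impact

$$\big|\hat v-\gamma_j|\tilde v_j^-|\big|\le\hat v+|\tilde v_j^-|=|\hat v-\tilde v_j^-|.$$

So $|v_j-\tilde v_j|\le Cb+P$ on $[s_j,\tau)$. This proves the claim.

Summing over $j$ and taking $h$ small gives $\Delta\le Cb$, and hence $\int_s^\tau D\le Cb$. Now use the first inequality in (4) to compare $D(t)$ with its average on $[t-\sqrt b,t]$, or with $D(s)$ if $t-s<\sqrt b$. This yields $D\le C\sqrt b$ on $[s,\tau]$.

**2. The remainder.** If $\tau<s'$, some falling limb has $x_j(\tau)\le C\sqrt b=:\lambda^2$. For $\tau<t<s'-\lambda$,

$$0\le x_j(t+\lambda)\le\lambda^2+\lambda v_j(t)+C\lambda^2,$$

so $v_j(t)\ge-C\lambda$. On $(\tau,s'-\lambda)$ this limb is therefore $C\lambda$-rising, with $\hat v=v_j+C\lambda$.

Repeat the argument on that interval, with one fewer falling limb and with $C\beta^{1/16}$ in place of $\beta$. The last piece, of length at most $\lambda$, is handled by (4). There are at most $n$ repetitions. ∎

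### 6.3 Accumulations nest to bounded depth

**Definition 4 (rank).** Fix an integer $c\ge2$. An interval has *rank $0$* if it is $0$-simple. It has *rank at most $r+1$* if, for every $k\ge1$, it can be cut into at most $ck$ intervals of rank at most $r$, followed by at most two $2^{-k}$-simple intervals.

**Lemma 3 (bounded rank).** *There are $h,c,r$, independent of the trajectory $z$ in $K$, such that every interval of length at most $h$ has rank at most $r$.*

*Proof.* We induct on the number of unsettled limbs. If there are none, the rank is $0$.

Suppose the limbs outside a set $S\neq\emptyset$ are settled on an open interval $I$ of length at most $h$. Suppose also that subintervals on which one more limb is settled have rank at most $r'$. We show that $I$ has rank at most $r'+2(N+1)$, for a uniform integer $N$. Values at left endpoints are right limits.

**1. A finite chain of derivatives.** Let $\zeta$ collect all coordinates other than $v_S=(v_j)_{j\in S}$. A settled limb has $\dot v_j=\alpha_j$ or $\dot v_j=0$. So on $I$ we have $\dot\zeta=G(\zeta,v_S)$, for one of finitely many analytic maps $G$.

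Let $\mathcal L$ be the Lie derivative along $G(\cdot,0)$. For $j\in S$ define

$$\psi_{j,0}=v_j,\qquad\psi_{j,i}=\big(\mathcal L^{i-1}\alpha_j(\cdot,0)\big)(\zeta)\quad(i\ge1),\qquad V=\sum_{j\in S}|v_j|.$$

Rings of analytic germs are Noetherian. So near each point, some $\psi_{j,i+1}$ lies in the ideal generated by $\psi_{j,1},\dots,\psi_{j,i}$. Applying $\mathcal L$ shows that all later ones do too. By compactness of $K$, there are $N\ge1$ and $C_0$, valid for every choice of $G$, such that

$$|\alpha_j-\psi_{j,1}|\le C_0V,\qquad|\dot\psi_{j,i}-\psi_{j,i+1}|\le C_0V\ \ (1\le i\le N),\qquad|\psi_{j,N+1}|\le C_0\sum_{i=1}^N|\psi_{j,i}|.\tag{5}$$

**2. Constants and domination.** Put $\nu=n(N+1)$ and $c_l=16^{l-N}/(8\nu)$. Choose $\eta\in(0,\frac12]$, then $\kappa\in(0,1)$, then $h$, so that

$$(1-\eta)^2\ge\theta(1+\eta),\qquad(\nu+1)C_0\kappa\le1,\qquad C_0\kappa\le\eta c_1,\qquad h\le\frac{\eta\kappa}{32\nu}.$$

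Let

$$R_l=\sum_{j\in S}\sum_{i=0}^l\kappa^i|\psi_{j,i}|.$$

Impacts decrease $R_l$. Apart from these jumps, (5) shows that the absolute rates of change of the terms of $R_l$ sum to at most

$$\frac2\kappa R_l+\kappa^l\sum_{j\in S}|\psi_{j,l+1}|,\tag{6}$$

and that the last sum can be omitted when $l=N$.

For $1\le l\le N$, call a subinterval *$l$-dominated* if, for some $j\in S$, the following hold throughout its interior:

$$\psi_{j,l}\ne0,\qquad\kappa^l|\psi_{j,l}|\ge c_lR_l,\qquad|\psi_{j,l}(t)|\ge(1-\eta)|\psi_{j,l}(s)|\ \text{ for } s\le t.$$

On such an interval $\psi_{j,l}$ has constant sign, and

$$C_0V\le\eta|\psi_{j,l}|.\tag{7}$$

By convention every subinterval is $(N+1)$-dominated. We prove by induction on $l$ that an $l$-dominated interval has rank at most $r'+2l$.

**3. The case $l=1$.** By (5) and (7), $\alpha_j$ has constant sign and $w=|\alpha_j|$ is a load. Moreover $|v_i|+|\alpha_i|\le Cw$ for all $i\in S$.

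If $\alpha_j>0$, then $v_j$ is strictly increasing. Cut the interval where $v_j$ changes sign. In the interior of each piece $x_j$ is strictly monotone, hence positive, so limb $j$ is settled there.

Now let $\alpha_j<0$. Let $t^*$ be the first time with $x_j=m_j=0$, or the right endpoint if there is none. By Lemma 1 with $p=0$, the limb rests after $t^*$. Before $t^*$ its contact times are isolated, so it performs a finite or infinite sequence of concave flights. Each flight splits into at most two intervals on which the limb is settled.

Let $H_k$ be the height of the $k$th flight. If $k\ge2$ and another flight follows, then this flight has an apex, and Lemma 1 started there gives $\sum_{i>k}H_i\le CH_k$. The tail sums therefore decay geometrically, so $H_k\le C\rho^k$.

For $k\ge3$, the integral of $w$ over flight $k$ equals the drop in velocity, which is at most $C(\sqrt{H_{k-1}}+\sqrt{H_k})$. Thus, if $t_k$ is the end of flight $k$,

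$$\int_{t_k}^{t^*}w\le\epsilon_k^2,\qquad\text{where }\epsilon_k=C\rho^k.$$

Since $w$ is a load, it follows that $w\le\epsilon_k/\theta$ on $(t_k,t^*-\epsilon_k)$. Every limb of $S$ is $C\epsilon_k$-rising there. Hence $[t_k,t^*]$ consists of at most two $C\epsilon_k$-simple intervals.

For large $c$, the part before $t^*$ therefore has rank at most $r'+1$, and the whole interval has rank at most $r'+2$.

**4. The case $l\ge2$: a monotone quantity.** Write $R_*=R_{l-1}$. If $l\le N$, put

$$u=\operatorname{sign}(\psi_{j,l})\,\kappa^{l-1}\psi_{j,l-1},\qquad b=2/c_l.$$

By (5) and (7), $\dot u\ge\frac12\kappa^{l-1}|\psi_{j,l}|$. Domination then gives $\kappa^{l-1}\sum_{i\in S}|\psi_{i,l}|\le b\dot u$. If $l=N+1$, put $u=0$ and $b=1$.

In both cases $u$ is nondecreasing, $|u|\le R_*$, and the bound (6) for $R_*$ is at most $2R_*/\kappa+b\dot u$. Since $e^{2h/\kappa}\le2$,

$$R_*(t)\le2\big(R_*(s)+b(u(t)-u(s))\big)\qquad(s\le t).\tag{8}$$

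Let $t^*$ be the infimum of the times at which $u>R_*/(4b)$, or the right endpoint if there are none. If $s$ is such a time, (8) gives $R_*(t)\le8b\,u(t)$ for all $t\ge s$, and $u(t)>0$. Since $1/(8b)=c_{l-1}$, the part after $t^*$ is $(l-1)$-dominated.

For $s<t<t^*$, insert (8) into $u(t)\le R_*(t)/(4b)$ and use $|u(s)|\le R_*(s)$. This gives $u(t)-u(s)\le3R_*(s)$.

Let $t_0$ be the left endpoint, and define on $[t_0,t^*)$

$$\Phi(t)=e^{-2(t-t_0)/\kappa}R_*(t)+2b\big(u(t^*)-u(t)\big).$$

Then

$$\tfrac12R_*\le\Phi\le7bR_*,\qquad d\Phi\le-b\,du-\tfrac12\,|\text{jumps of }R_*|.\tag{9}$$

**5. The case $l\ge2$: cutting $[t_0,t^*]$.** Given $t_k<t^*$, let $B=R_*(t_k)$. If $B=0$, then $R_*=0$ until $t^*$ by (9), and the remaining interval is $0$-simple.

Otherwise, choose a term $\kappa^i|\psi_{j',i}|$ of $R_*$ whose value at $t_k$ is at least $B/\nu$. Let $t_{k+1}>t_k$ be the first time at which one of the following happens:

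- $bu$ has increased by $\eta B/(4\nu)$;
- $i=0$ and limb $j'$ undergoes an impact;
- $t^*$ is reached.

On $[t_k,t_{k+1})$ we have $R_*\le4B$ by (8). So the chosen term varies there by at most

$$\frac{8Bh}\kappa+\frac{\eta B}{4\nu}\le\frac{\eta B}{2\nu}.$$

If $i\ge1$, this interval is therefore $i$-dominated. If $i=0$, then $v_{j'}$ has a strict constant sign, so limb $j'$ is settled. Either way the interval has rank at most $r'+2(l-1)$.

If $t_{k+1}<t^*$, then by (9) the function $\Phi$ has dropped by at least $\min(\eta,1-\gamma)B/(4\nu)$. This is at least a fixed fraction of $\Phi(t_k)$. Hence $R_*\le C\rho^k$ on $[t_k,t^*)$.

Because $l\ge2$, we have $|v_j|+|\alpha_j|\le CR_*$ for all $j\in S$. So $[t_k,t^*]$ is $C\rho^k$-simple. For large $c$, the interval $[t_0,t^*]$ has rank at most $r'+2l-1$, and the whole interval has rank at most $r'+2l$.

Both inductions are complete, with $r=2n(N+1)$. ∎

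### 6.4 From rank to modulus

Take $h$ as in Lemmas 2 and 3, and enlarge $c$ so that $c\ge\lceil T/h\rceil$. Then $[0,T]$ has rank at most $r+1$, with all simple intervals involved having length at most $h$.

Say that $F$ *controls* $[s,s']$ if, for every $k\ge4$ and every $\delta$-trajectory,

$$D(s),\,\delta\le2^{-F(k)}\quad\Longrightarrow\quad D\le2^{-k}\text{ on }[s,s'].$$

After enlarging $c$ again, Lemma 2 shows that $D(s),\delta,\epsilon\le2^{-ck}$ implies $D\le2^{-k}$ on an $\epsilon$-simple interval. So $F_0(k)=ck$ controls rank $0$.

An interval of rank at most $i+1$ consists of at most $c^3k$ intervals of rank at most $i$, followed by at most two $2^{-c^2k}$-simple intervals. It is therefore controlled by

$$F_{i+1}(k)=F_i^{(c^3k)}(c^3k).$$

Suppose $\ell\ge2$ and $F_i(k),\,c^3k\le A_\ell(k)$ for all $k\ge4$. This holds for $i=0$ and $\ell=c^3$. With $J=A_\ell(k)$,

$$F_{i+1}(k)\le A_\ell^{(J)}(J)\le A_{\ell+1}(2J)\le A_{\ell+1}^{(3)}(k)\le A_{\ell+2}(k+3)\le A_{\ell+3}(k).$$

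Consequently,

$$A_\ell\text{ controls }[0,T]\quad\text{for}\quad\ell=c^3+3(r+1).\tag{10}$$

Now take $\delta=0$. The outcomes differ by at most $D(t)$, and $D(0)$ is at most $C$ times the distance between the initial states. Increasing $\ell$ absorbs this constant. ∎

## 7 Appendix: Proof of Thm. 2 (no level suffices for all systems)

All limbs are plastic unit masses with heights $x_j\ge0$. Theorem 1 implies uniqueness, so it suffices to exhibit a trajectory.

**1. Coupling through the body.** For each limb $j$, add a body coordinate with acceleration $\dot x_j$ and initial velocity $x_j(0)$. Its velocity equals $x_j$ at all times. We may therefore use limb heights as body variables without violating Assumption 2.

**2. Pulses.** Let

$$\chi_i(\sigma)=(i-\sigma)_+-2(i+1-\sigma)_++(i+2-\sigma)_+.$$

This is the triangular pulse on $[i,i+2]$ with integral one. Starting from rest at zero, the solution of $X''=\sum_ie_i\chi_i$ is the convolution $X=\varphi*\chi_0$, where $\varphi=\sum_ie_i(\sigma-i)_+$.

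In particular, for $p\ge12$ let

$$X_p''=(p-2)\chi_0-(p-1)\chi_1.\tag{11}$$

Here $\varphi=p-1-\sigma$ for $\sigma\ge1$. So $X_p$ is positive on $(0,p)$, equals $p-\sigma$ for $\sigma\ge3$, and is affine in $p$. Any positive multiple of this force launches a limb that lands exactly at $\sigma=p$.

**3. Ticks.** A *tick* $I$ has a start time $t_I$, a time unit $s_I$, and a local time $\sigma_I=(t-t_I)/s_I$. It occupies $0\le\sigma_I\le11$. The root tick has level $0$, start time $0$, and unit $1/48$. The other ticks are generated by two rules.

- Each tick of level less than $L$ has a *child*, one level deeper, which starts at $\sigma_I=12$ with unit $s_I/4$.
- Each tick other than the root has a *sibling*, at the same level, which starts at $\sigma_I=24$ with unit $s_I/2$.

The windows $0\le\sigma\le48$ of the child and the sibling are $[12,24]$ and $[24,48]$ in the local time of $I$. Hence the ticks are disjoint and lie in $[0,1]$.

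Label the root by the empty word. Passing to the child appends a $0$, and passing to the sibling increments the last letter. The ticks of level $l$ are then the words $\mathbf k\in\{0,1,\dots\}^l$, in lexicographic order. Writing $\|\mathbf k\|$ for the sum of the letters,

$$s_{\mathbf k}=48^{-1}4^{-l}2^{-\|\mathbf k\|}.$$

Define amplitudes by $B_{\rm root}=1$ and $B_J=B_Is_Is_J$ when $J$ is the child or sibling of $I$. Then

$$s_{\mathbf k}^{2(l+\|\mathbf k\|)}\le B_{\mathbf k}\le1.\tag{12}$$

**4. A linear clock.** A *bank* consists of twelve limbs $x_0,\dots,x_{11}$. Its *signals* are $Y_i=x_i-2x_{i+1}+x_{i+2}$ for $0\le i\le9$.

The root is served by an unforced bank with $x_i=(i-48t)_+$. Each level $l\ge1$ has two banks, which serve the ticks with even and odd last letter.

One bank *feeds* another by adding to the force on the latter's limb $i$ the term

$$(p_i-2)Y_0-(p_i-1)Y_1,$$

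formed from its own signals. The two banks of level $l$ feed each other, with $p_i=24+i/2$. Every bank of level $l-1$ feeds the even bank of level $l$, with $p_i=12+i/4$.

We claim that each bank has $Y_i=B_J\chi_i(\sigma_J)$ on every tick $J$ that it serves, and $Y_i=0$ at all other times. This is clear for the root.

Let $J$ be the child or sibling of $I$. The previous tick served by the bank of $J$, if any, ends before $I$ begins, so that bank rests on the floor at time $t_I$. From then until the end of $J$, the only tick of a feeding bank is $I$. By (11), limb $i$ has height $B_Is_I^2X_{p_i}(\sigma_I)$ until it lands.

These heights are affine in $i$, so the signals vanish before $J$. For $\sigma_I\ge3$,

$$x_i=B_Is_I^2(p_i-\sigma_I)_+=B_J(i-\sigma_J)_+,$$

which gives the claimed signals during $J$.

Each launch and landing contributes $O(s_I)$ to the variation of the velocity, and $\sum_Is_I\le1/11$. So these formulas define a trajectory on all of $[0,1]$, including the accumulation times.

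**5. A grazing limb.** From now on, $Y_i$ denotes the sum of the $i$th signals of the two banks of level $L$. Add one limb $x_*$, initially at rest on the floor, and one body velocity $E$, with

$$\ddot x_*=11Y_0-20Y_1+6(Y_2+Y_3+Y_4)-9Y_5-60Y_9-3E\,(Y_0-Y_1),\qquad\dot E=Y_7\,\dot x_*.$$

The system is quadratic and has $24L+13$ limbs.

Consider a tick of level $L$ with amplitude $B$ and unit $s$, entered with $x_*$ at rest on the floor and $E\in[0,\frac12]$. Write $x_*=Bs^2\xi(\sigma)$. The value of $E$ is constant until $\sigma=7$, and below $E$ denotes this value.

Before contact, $\xi=\varphi*\chi_0$. Here $\varphi$ is piecewise affine, constant after $5$, and takes at $0,1,\dots,5$ the values

$$0,\quad11-3E,\quad2-3E,\quad-1-3E,\quad2-3E,\quad11-3E.$$

Hence:

- on $(0,2]$, $\xi>0$ because $\varphi>0$;
- on $[2,3]$, with $r=3-\sigma$, $\ \xi=3-3E+6r+3r^2-\frac16(26-3E)r^3>0$;
- on $[3,5]$, until contact, $\xi=3(\sigma-4)^2-3E$.

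The limb reaches the floor at $\sigma=4-\sqrt E$ with velocity $-6\sqrt E$, and leaves at once because its force is positive. From then until $\sigma=9$,

$$\xi=\varphi*\chi_0+6\sqrt E\,(\sigma-4+\sqrt E).$$

This function is nondecreasing, and its slope on $[7,9]$ is $6\sqrt E$.

Without the last pulse we would have $\xi(11)=11+3E+42\sqrt E<60$. That pulse lowers the unconstrained height at $\sigma=11$ by $60$. So the limb lands, and it is at rest when the tick ends.

Integrating $\dot E$ shows that tick $\mathbf k$ acts by

$$E\longmapsto E+g_{\mathbf k}\sqrt E,\qquad g_{\mathbf k}=6B_{\mathbf k}^2s_{\mathbf k}^2\ge2^{-4(\|\mathbf k\|+2L+10)^2},\tag{13}$$

where the inequality follows from (12).

Since $\sum_{\mathbf k}g_{\mathbf k}\le6/(48\cdot11)<\frac14$, the bound $E\le\frac12$ persists when $E(0)\le\frac14$. Applying (13) along the well-ordered set of ticks, and taking limits at accumulation times, defines the trajectory. It is bounded by $100$.

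Clearly $O(0)=0$. Compositions and pointwise limits of nondecreasing concave maps are nondecreasing and concave, so $O$ is too. It is continuous by Theorem 1.

**6. Amplification.** If $J\ge10$, then $4J^2+8(J+2)^2\le16J^2$. So by (13), a tick with $\|\mathbf k\|\le i$ turns $E\ge\varepsilon_{i+2}$ into $E\ge\varepsilon_i$.

Put $A_0(j)=j+2$, so that $A_{r+1}(j)=A_r^{(j-1)}(2)$ for all $r\ge0$. We claim:

> For a word of length $L-r$ with letter sum $m$, and for every $j\ge2$, the level-$L$ ticks with that prefix together turn $E\ge\varepsilon_{m+A_r(j)}$ into $E\ge\varepsilon_{m+j}$.

The case $r=0$ was just proved. To pass from $r$ to $r+1$, append the letters $i=0,\dots,j-2$ in turn, and put $j_i=A_r^{(j-2-i)}(2)$. By induction, the $i$th group of ticks turns

$$E\ge\varepsilon_{m+i+A_r(j_i)}\quad\text{into}\quad E\ge\varepsilon_{m+i+j_i}.$$

This suffices for the next group, because $j_i=A_r(j_{i+1})$. The first group requires $E\ge\varepsilon_{m+A_{r+1}(j)}$, and the last delivers $E\ge\varepsilon_{m+j}$. Later ticks do not decrease $E$. This proves the claim, and the empty word gives $O(\varepsilon_{A_L(j)})\ge\varepsilon_j$.

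Finally, let $k=16(j+2L+10)^2+1$. For large $j$,

$$A_L(j)\ge A_{L-1}(2^{j-1})\ge A_{L-1}(k).$$

So two initial states within $2^{-A_{L-1}(k)}$ of each other have outcomes more than $2^{-k}$ apart. ∎

## 8 Appendix: Proof of Thm. 3 (simulation is Ackermann-complete)

We use the fact that a primitive recursive function of $\operatorname{Ack}(p(\cdot))$ is bounded by $\operatorname{Ack}(p'(\cdot))$ for another primitive recursive $p'$ [Sch16, Sec. 4].

### 8.1 The algorithm

**1. The level is effective.** Consider the chain of ideals generated by a polynomial and its successive Lie derivatives along a polynomial vector field. It stabilizes after a number of steps bounded by an elementary function of the degrees and the dimension [NY99].

The coefficients expressing the next derivative in terms of the earlier ones can then be found by linear algebra, using the degree bound of [Her26]. So $N$ and $C_0$ in (5) are primitive recursive in the input.

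All other constants in Sec. 6 are obtained by elementary operations from these, the dimension, $T$, $R$, $1/(1-\gamma)$, and bounds and Lipschitz constants for $\alpha,g$ on $K$. Hence the level $\ell$ in (10) is primitive recursive in the input.

**2. A computable $\delta$-trajectory.** Choose $k\ge4$ with $2^{-k}\le\varepsilon/2$, and put $\delta=2^{-A_\ell(k)}$. On time steps of length $\tau$, freeze the truncated functions $\alpha,g$ at their values at the start of the step, and solve (3) exactly. Each limb is then a ball under constant force. Its motion is explicit, including any Zeno accumulation and subsequent rest.

Forces add at most $CT$ to each $|\tilde v_j|$, and each impact removes $(1-\gamma_j)|\tilde v_j^-|$. So $\tilde z$ has total variation at most $C$, and the $L^1$ error due to freezing is at most $C\tau$. With $\tau\le\delta/C$ we obtain a $\delta$-trajectory. By (10), its outcome is accurate to $\varepsilon/2$.

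Each step is primitive recursive in exact arithmetic on real algebraic numbers. The only search is for the number of completed bounces. It is needed only if the step ends before the Zeno time, and it is then bounded using a lower bound on the nonzero algebraic difference between those two times. The total running time is thus primitive recursive in the input and $1/\delta$. This proves part 1.

### 8.2 Hardness

**1. Counter machines.** Fix a language in ACK. Using the standard simulation of Turing machines [Min67], we can construct from a word of length $m$ a counter machine, started with zero counters, with the following behavior. It halts within $\operatorname{Ack}(p(m))$ steps if the word is in the language, and it never halts otherwise. Here $p$ is primitive recursive.

Each instruction halts, increments a counter, or tests a counter for zero and decrements it if it is nonzero.

**2. A rectified linear recurrence.** Use one coordinate for each counter $c$, an indicator for each instruction $e$, and two more coordinates $z_e,t_e$ for each test. Update them simultaneously by

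$$c\leftarrow\Big(c+\sum_{e\text{ increments }c}e-\sum_{e\text{ tests }c}e\Big)_+,\qquad z_e\leftarrow(e-c_e)_+,\qquad t_e\leftarrow e,$$

where $c_e$ is the counter tested by $e$. The new indicator of an instruction is the sum of:

- $e$, over the increments leading to it;
- $z_e$, over the tests whose zero branch leads to it;
- $t_e-z_e$, over the tests whose other branch leads to it.

Each instruction takes at most two updates. The recurrence has the form $r^{k+1}=(\Gamma_0r^k)_+$ for an integer matrix $\Gamma_0$, with $r^0$ a standard basis vector. Its halting coordinate becomes nonzero exactly when the machine halts.

Replace $\Gamma_0$ by $\Gamma=\Gamma_0/Q$, where $Q\ge1$ is an integer bounding its absolute row sums. This multiplies $r^k$ by $Q^{-k}$ and ensures $|r^k|\le1$.

**3. Realization by limbs.** Take the clock of Sec. 7 with a single level below the root. Let $Y_i$ be the summed signals of that level, and index its ticks by $k=0,1,\dots$. Put $\omega_k=B_ks_k^2$. Since $\omega_{k+1}=\omega_ks_k^2/8$ and $B_k\le1/9216$, we have $21\omega_k^2<\omega_{k+1}$.

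Add two vectors of limbs with forces

$$\ddot V=Y_0\,\Gamma U-Y_6\mathbf 1,\qquad\ddot U=Y_4V-Y_2\mathbf 1.$$

Start them at rest, with $U=\frac12\omega_0r^0$ and $V=0$.

Suppose that at the start of tick $k$, $V$ rests on the floor and $U=u_k(t)\,r^k$. Suppose also that $u_k$ is affine, nondecreasing, positive at $t_k$, and less than $\omega_k$ at $\sigma=4$. The tick then has four phases.

- *On $[0,2]$,* each force on $V$ has constant sign. So $V=w(t)\,r^{k+1}$ with $\ddot w=Y_0u_k$. For $4\le\sigma\le8$, the function $w$ lies between $\omega_ku_k(t_k)$ and $7\omega_k^2<\omega_k$.
- *On $[2,4]$,* the pulse $Y_2$ would lower $U$ by $\omega_k$. So all limbs of $U$ come to rest on the floor.
- *On $[4,6]$,* we get $U=u_{k+1}(t)\,r^{k+1}$ with $\ddot u_{k+1}=Y_4w$. Afterwards $u_{k+1}$ is affine and nondecreasing, and $u_{k+1}(t_{k+1})\ge\omega_k^2u_k(t_k)$. At $\sigma=26$, which is local time $4$ of the next tick, it is at most $21\omega_k^2<\omega_{k+1}$.
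- *On $[6,8]$,* the pulse $Y_6$ brings $V$ to rest on the floor.

The hypothesis is reproduced, so the limbs carry out the whole recurrence before time $1$, and they rest afterwards. Moreover $u_k(t_k)\ge2^{-C(k+1)^3}$, with an absolute constant $C$.

**4. Reading the answer.** Adjoin the system of Theorem 2, delayed by one time unit: its root bank moves as $x_i=(i+48-48t)_+$. Set $E(0)=0$, and add the halting coordinate of $U$ to $\dot E$. Then $0\le E(1)\le\omega_0<\frac14$ and $E(2)=O(E(1))$.

If the machine never halts, then $E(2)=0$. If it halts at update $k\le2\operatorname{Ack}(p(m))$, then

$$E(1)\ge2^{-C(k+1)^3}Q^{-k}.$$

Since $A_L(3)\ge\operatorname{Ack}(L-2)$ for $L\ge3$, we can choose $L$ primitive recursively so that this lower bound exceeds $\varepsilon_{A_L(3)}$. Theorem 2 then gives $E(2)\ge\varepsilon_3$.

The resulting system is plastic and quadratic, and its trajectory on $[0,2]$ is bounded by $100$. The instance, with $\varepsilon=\varepsilon_3$, is produced primitive recursively. This proves part 2. ∎
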